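\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cost}{\mathsf{L}}
\newcommand{\Rk}{\mathsf{R}}
\newcommand{\bRk}{\underline{\mathsf{R}}}
\newcommand{\GL}{\mathrm{GL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
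\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\spn}{span}

\title{Invariant computations on tuples of complex matrices\\
below the cost of matrix multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a fixed number of large complex matrices, up to a simultaneous change
of basis. We prove that an invariant polynomial either is a polynomial in the
traces of the matrices and of their pairwise products, or requires as many
multiplications and divisions as a matrix product, up to a constant factor. With
border rank in place of rank, the bound extends to all its nonzero multiples.
Consequently, a unitarily invariant semialgebraic property which a randomized
algebraic computation tree decides at a lower cost depends, almost everywhere,
on those traces alone. The proofs rest on a structure theorem: when a cheap
polynomial separates an invariant set from the general tuples with the same
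traces, two small Krylov spaces certify the separation. We also obtain
rectangular bounds. In particular, for $3\le k\le n$, the single iterate $A^kv$
requires as many multiplications and divisions as the product of an $n\times n$
matrix by an $n\times k$ matrix, up to a constant factor.
\end{abstract}

\section{Introduction}\label{sec:intro}

A long line of work has reduced the standard problems of dense linear algebra to
matrix multiplication \cite[Chap.~16]{BCS}. For the characteristic polynomial,
the deterministic reduction of Keller-Gehrig \cite{KG} lost a logarithmic
factor, which Neiger and Pernet removed \cite{NP}. Their algorithm is optimal
because one of its outputs, the determinant, is already as hard as matrix
multiplication \cite{BS}.

This argument concerns one particular polynomial. It leaves open which other
information, independent of the choice of a basis, could be obtained faster. Two
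kinds of such information are familiar. First, for a tuple
$\bA=(A_1,\dots,A_t)$ of $n\times n$ matrices with $t$ fixed, the \emph{short
traces}
\[
  \tau(\bA)=\big((\tr A_i)_{1\le i\le t},\ (\tr A_iA_j)_{1\le i\le j\le t}\big)
\]
cost $O(n^2)$ operations. Second, one can multiply the matrices by a few vectors,
as in Krylov methods or in Freivalds' test of the identity $A_1A_2=A_3$
\cite{Fre}. This paper proves, in several precise forms, that on general inputs
there is no third kind.

Let $\cost(Q)$ be the number of nonscalar multiplications and divisions needed
to compute $Q$. Let $\Rk(n)$ and $\bRk(n)$ be the tensor rank and the border rank
of $n\times n$ matrix multiplication over $\CC$. A polynomial or a set is
\emph{invariant} if it is preserved by the simultaneous conjugations
$\bA\mapsto g\bA g^{-1}$, $g\in\GL_n(\CC)$.

\begin{theorem}\label{thm:poly}
For every $t\ge1$ there is $c>0$ such that the following holds for all large $n$.
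Let $P$ be an invariant polynomial in $t$ complex $n\times n$ matrices which is
not a polynomial in the short traces. Then $\cost(P)\ge c\,\Rk(n)$, and
$\cost(Q)\ge c\,\bRk(n)$ for every nonzero polynomial multiple $Q$ of $P$.
\end{theorem}

There is no restriction on the degrees, and $Q$ need not be invariant. This is
what allows us to treat algorithms which branch and use random choices.

\begin{theorem}\label{thm:unitary}
For every $t\ge1$ there is $c>0$ such that the following holds for all large $n$.
Let $\cP$ be a semialgebraic set of $t$-tuples of Hermitian $n\times n$ matrices,
stable under simultaneous unitary conjugation. If a randomized real computation
tree decides $\cP$ with at most $c\,\bRk(n)$ multiplications and divisions, then
$\cP$ coincides with a union of fibres of $\tau$ outside a set of measure zero.
\end{theorem}

A complex matrix $A$ is a pair of Hermitian matrices, whose short traces amount
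to $\tr A$, $\tr A^2$ and the Frobenius norm of $A$. The theorem thus applies to
questions about singular values, numerical ranges and pseudospectra, as well as
eigenvalues. For example, comparing the spectral norm or the numerical radius
with $1$ costs $\Omega(\bRk(n))$: half a cyclic shift and $\sqrt n/2$ times an
off-diagonal matrix unit are regular points of $\tau$ in the same fibre, and lie
strictly on opposite sides of the threshold. The exceptional null set cannot be
avoided, since Freivalds' test recognizes normal matrices. Invariant sets of
lower dimension are the subject of Theorem~\ref{thm:cert} below.

\paragraph{Outline.}
The introduction continues with the model (Section~\ref{sec:model}), earlier
results (Section~\ref{sec:previous}), our theorems on arbitrary invariant sets
and on Krylov iterates (Section~\ref{sec:general}), the method
(Sections~\ref{sec:approach} and~\ref{sec:tools}), and open questions
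(Section~\ref{sec:perspectives}). Section~\ref{sec:prelim} collects preliminary
facts. Section~\ref{sec:main} derives the main results from two theorems on
gradients, which are proved in Sections~\ref{sec:lowrank}
and~\ref{sec:krylov}. Section~\ref{sec:classes} treats the similarity classes of
a single matrix.

\subsection{Framework for lower bounds}\label{sec:model}

We use the nonscalar model of \cite{BCS}. Linear combinations with constant
coefficients are free, and any other multiplication or division costs $1$. Our
lower bounds therefore also hold for the total number of operations. Arithmetic
is exact.

A \emph{computation tree} is a finite program which may also branch on a computed
value, at no cost. A complex tree tests whether the value is zero, and a real
tree tests its sign. A Hermitian matrix is given to a real tree by its real
coordinates. A \emph{randomized tree} of cost $s$ is a Borel probability
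distribution on trees all of whose paths cost at most $s$. It \emph{accepts} or
\emph{rejects} an input if it does so with probability at least $2/3$.

We write $\langle r,m,m\rangle$ for the trilinear form $\tr(X_1X_2X_3)$, where
$X_1,X_2,X_3$ have sizes $r\times m$, $m\times m$ and $m\times r$. Its rank and
border rank are $\Rk(r,m,m)$ and $\bRk(r,m,m)$. By block decomposition,
multiplying the dimensions by constants changes these quantities by at most a
constant factor. If $\omega_0$ is the infimum of the exponents of matrix
multiplication over $\CC$, then $\Rk(n)\ge\bRk(n)\ge n^{\omega_0}$
\cite[Chap.~15]{BCS}.

Throughout, $t$ is fixed and the constants in $O(\cdot)$ and $\Omega(\cdot)$
depend only on $t$. We write $n\gg m$ for $n\ge\kappa m$, where $\kappa$ is a
sufficiently large constant depending only on $t$. A statement holds at a
\emph{general} point of an irreducible variety if it holds on a nonempty Zariski
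open subset.

\subsection{Previous work}\label{sec:previous}

If matrices can be multiplied in $O(n^\omega)$ operations with $\omega>2$, the
same bound holds for the characteristic polynomial over a field \cite{NP}, and
over any commutative ring \cite{Vil}. It also holds for the first $O(n)$ Krylov
iterates of a vector \cite{NPV}. The known converses closest to ours are of three
types.
\begin{description}
\item[\it Individual problems.] Baur and Strassen \cite{BS} reduce matrix
multiplication to the determinant. B\"urgisser, Karpinski and Lickteig \cite{BKL}
treat kernel bases, the diagonalization of quadratic forms and sparse
representations, in the model of computation trees. The invariant $\tr A^3$ is
studied in \cite{CHILO}.
\item[\it Determinantal ideals.] Andrews \cite{And}, building on work with Forbes
\cite{AF}, proves in characteristic zero that a nonzero polynomial vanishing on
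all matrices of rank less than $r$ requires $\Omega(\bRk(r))$ multiplications.
This is the closest precedent, and it covers the multiples of the determinant in
Theorem~\ref{thm:poly}. The relevant symmetry is $A\mapsto gAh$ on one matrix,
which has finitely many orbits.
\item[\it Black box lower bounds.] When the matrix is accessible only through
products with vectors, strong bounds are known for eigenvalues and linear systems
\cite{BHSW,DEM}. One technique is to simulate an adaptive algorithm by a block
Krylov method \cite{Chewi}. These bounds do not apply to algorithms which read
the entries.
\end{description}
We are not aware of an earlier lower bound valid for all invariants of a tuple of
matrices, or of one which extracts a Krylov structure from an unrestricted
arithmetic computation.

\subsection{A more general result: Krylov certificates}\label{sec:general}

Given $\ell\le n/2$, let $\cB$ be the span of the first $\ell$ coordinate
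columns, and $\cC$ the span of the last $\ell$ coordinate rows. For a tuple $\bA$
and a space $V$ of columns, put
\[
  V^+=\cB+V+A_1V+\dots+A_tV .
\]
We call $V$ a \emph{right Krylov space} if it has a basis $v_1,\dots,v_q$ with
$v_k\in\spn(v_1,\dots,v_{k-1})^+$ for all $k$. In other words, each vector is a
combination of the starting vectors and of the products formed earlier. The space
has \emph{no breakdown} if $\dim V^+=\ell+tq$, that is, if the starting vectors
and all the products $A_iv_k$ are linearly independent. Left Krylov spaces $W$ of
rows are defined in the same way, from $W^+=\cC+W+\sum_iWA_i$. A tuple $\bA'$
\emph{agrees with $\bA$ on $(V,W)$} if $A_i'v=A_iv$ and $wA_i'=wA_i$ for all
$v\in V$, $w\in W$ and all $i$.

\begin{theorem}\label{thm:cert}
Let $n\gg m\ge1$, let $Y$ be a fibre of $\tau$ over $\CC$, and let $Z\subset Y$ be
invariant. Suppose that a polynomial $Q$ with $\cost(Q)<\bRk(m)/6$ vanishes on
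$Z$ but not identically on $Y$. Then, for some $\ell=O(m)$, a general $\bA\in Y$
has right and left Krylov spaces $V$ and $W$, without breakdown and of dimension
$O(m)$, such that no element of $Z$ agrees with $\bA$ on $(V,W)$.
\end{theorem}

The fibres of $\tau$ are irreducible (Lemma~\ref{lem:irreducible}), and
Lemma~\ref{lem:trees} extracts polynomials such as $Q$ from randomized tests.
Theorem~\ref{thm:cert} turns adversary arguments against Krylov methods into
arithmetic lower bounds: if every short Krylov computation without breakdown is
consistent with some member of $Z$, then no cheap $Q$ exists. The conclusion is a
certificate and not an algorithm, since the coefficients which define $v_k$ may
depend on the whole of $\bA$.

A rectangular form of the argument bounds the cost of Krylov computations
themselves. The \emph{Hankel rank} of a noncommutative polynomial
$f=\sum_wf_w\,w$ is the rank of the matrix $(f_{uw})_{u,w}$ indexed by pairs of
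words. It is the measure behind Nisan's bounds for noncommutative branching
programs \cite{Nis}.

\begin{theorem}\label{thm:iterate}
The following hold over $\CC$ for all large $n$, the inputs being $n\times n$
matrices and a vector $v$.
\begin{enumerate}
\item[(i)] For every $k\ge3$, computing $A^kv$ requires
$\Omega(\Rk(\min(k,n),n,n))$ multiplications and divisions.
\item[(ii)] If $f$ is a noncommutative polynomial in $t$ variables whose Hankel
rank $h$ satisfies $3t<h\le n/4$, then computing $f(\bA)v$ requires
$\Omega(\Rk(h,n,n))$ multiplications and divisions. If $f$ has degree $d$, then
$td\,\Rk(h,n,n)$ multiplications suffice.
\end{enumerate}
\end{theorem}

For $k=n$, part (i) shows that the bound of \cite{NPV} is the right one even when
only the last iterate is wanted. The next result concerns the similarity classes
of one matrix, and is stated in terms of the Frobenius form.

\begin{theorem}\label{thm:classes}
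There is a constant $k_0$ with the following property. Let
$M\in\CC^{n\times n}$ have invariant factors of degrees
$k=d_1\ge d_2\ge\cdots$, with $k\ge k_0$, and put $\sigma=\sum_i\max(d_i-4,0)$. If
a polynomial $Q$ vanishes on all matrices similar to $M$, but not on all matrices
with the same short traces as $M$, then
$\cost(Q)=\Omega(\bRk(k,\sigma,\sigma))$.
\end{theorem}

For instance, given $p$ of degree $k$ with $k_0\le k\le n$, a randomized complex
tree which tests $p(A)=0$ has cost $\Omega(\bRk(k,n,n))$
(Corollary~\ref{cor:identity}).

\subsection{Approach, and existing tools}\label{sec:approach}

The third derivative of a function computed at cost $s$ is a tensor of rank at
most $6s$. We use this fact along affine subspaces contained in a fibre $Y$ of
$\tau$, where the short traces are constant. For $Q\in\CC[Y]$ and an affine map
\[
  \varphi(x_1,x_2,x_3)=\bA+\varphi_1(x_1)+\varphi_2(x_2)+\varphi_3(x_3)
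\]
with values in $Y$, the part of $Q\circ\varphi$ which is linear in each of the
vectors $x_1,x_2,x_3$ is called a \emph{trilinear part of $Q$ at $\bA$}. We say
that $Q$ is \emph{$b$-light} if all its trilinear parts have border rank at most
$b$. We say that it \emph{avoids $\langle r,m,m\rangle$ at $\bA$} if
$\pm\langle r,m,m\rangle$ is not a trilinear part at $\bA$.

Lightness is a closed condition, stable under conjugation. A nonzero light element
of an invariant ideal may therefore be replaced by a highest weight vector.
Degenerations of this kind are used for determinantal ideals in \cite{AF,And} and
for border rank in \cite{CHL}. In the determinantal case the highest weight
vectors are products of minors, which can be examined directly. Under conjugation
each weight occurs with infinite multiplicity, and the degeneration gives no
formula. For an invariant polynomial it gives nothing at all. We study instead
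the gradient of the highest weight vector.

\subsection{New tools: gradients of low rank}\label{sec:tools}

Write $\langle\bG,\bX\rangle=\sum_i\tr(G_iX_i)$. We say that $Q\in\CC[Y]$ has
\emph{gradient rank at most $\rho$} if, at a general $\bA\in Y$, its differential
on the tangent space of $Y$ is $\langle\bL,\cdot\rangle$ for a tuple $\bL$ of
matrices of rank at most $\rho$. Let $H_\ell$ be the group of the $g\in\GL_n(\CC)$
such that $gv=v$ for $v\in\cB$ and $wg=w$ for $w\in\cC$. In particular
$H_0=\GL_n(\CC)$.

\begin{theorem}\label{thm:lowrank}
Let $n\gg m\ge1$. Let $Q\in\CC[Y]$ be an eigenvector of the group of invertible
upper triangular matrices, and assume that $Q$ avoids $\langle m,m,m\rangle$ at a
general point. Then $Q$ has gradient rank $O(m)$ and is $H_\ell$-invariant for
some $\ell=O(m)$.
\end{theorem}

The proof builds affine subspaces of $Y$ tangent to an orbit. On them, invariance
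expresses the third derivative in terms of the first.

\begin{theorem}\label{thm:krylov}
Let $n\gg\ell+\rho+1$, and let $Q\in\CC[Y]$ be $H_\ell$-invariant with gradient
rank at most $\rho$. For a general $\bA\in Y$, let $V$ and $W$ be spanned by the
columns and by the rows of $L_1,\dots,L_t$. Then $V$ and $W$ are Krylov spaces
without breakdown, and $Q(\bA')=Q(\bA)$ for every $\bA'\in Y$ which agrees with
$\bA$ on $(V,W)$.
\end{theorem}

The last assertion adapts to $Y$ the classical linearity of the fibres of a
gradient map, which goes back to Gordan and Noether \cite{GN}. It leaves a large
block of the input free. The Krylov structure is obtained by choosing this block
suitably and applying the group. The hypothesis that $Q$ has no poles is
essential: an entry of $A^{-1}$ has a gradient of rank one.

\subsection{Perspectives}\label{sec:perspectives}

Our proofs need characteristic zero, since derivatives do not detect $p$th powers
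in characteristic $p$. For tests, as opposed to the evaluation of a given
polynomial, we obtain border rank and not rank. We do not know whether the
certificates of Theorem~\ref{thm:cert} can always be found with $O(m)$ adaptive
matrix-vector products. Finally, for $k$ much smaller than $n$, a gap remains
between the bound $\Rk(k,n,n)$ for $A^kv$ and the cost $kn^2$ of repeated
multiplication.

\section{Preliminaries on tuples of matrices}\label{sec:prelim}

\subsection{Notation}

We write $\MM=\CC^{n\times n}$ and $A_0=I$, and we always assume $n\gg1$. The
letter $Y$ denotes a fibre of $\tau$ in $\MM^t$. The gradients at $\bA$ of the
components of $\tau$ span the space
\[
  \cN_\bA=\Big\{\Big(\sum_{j=0}^t\gamma_{ij}A_j\Big)_{1\le i\le t}
  \ :\ \gamma_{ij}=\gamma_{ji}\text{ for }i,j\ge1\Big\}.
\]
Let $Y^\circ$ be the set of the $\bA\in Y$ such that every nontrivial linear
combination of $A_0,\dots,A_t$ has rank greater than $n/2$. It is invariant. It is
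Zariski open, because the combinations range over a projective space. At
$\bA\in Y^\circ$ the differentials of the components of $\tau$ are independent, so
$Y$ is smooth there and $T_\bA Y=\cN_\bA^\perp$. For $Q\in\CC[Y]$, we denote by
$\bG$ the gradient of a fixed polynomial representing $Q$.

For spaces $V$ of columns and $W$ of rows, put
$\cX=\{X\in\MM:XV=0,\ WX=0\}$. The elements of $\cX^\perp$ are the sums of a
matrix with columns in $V$ and a matrix with rows in $W$. The set of the tuples of
$Y$ which agree with $\bA$ on $(V,W)$ is the \emph{leaf}
\[
  \Lambda=(\bA+\cX^t)\cap Y .
\]

\subsection{Fibres and leaves}

\begin{lemma}\label{lem:padding}
For every tuple $\bF$ of size $n'\le n/4$, there is a tuple $\bD$ of size $n-n'$
such that $\bF\oplus\bD\in Y^\circ$.
\end{lemma}
\begin{proof}
In size $t+1$ the map $\tau$ is onto. Indeed the trace form is nondegenerate on
the traceless matrices, which form a space of dimension at least $t$, and every
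complex symmetric $t\times t$ matrix is a Gram matrix in such a space. Take for
$\bD$ the direct sum of a general diagonal tuple of size $n-n'-t-1$ and of a tuple
of size $t+1$ which corrects the short traces. A nontrivial combination has at
most $t$ zeros on the diagonal of the first summand. Its rank is thus at least
$n-n'-2t-1>n/2$.
\end{proof}

\begin{lemma}\label{lem:irreducible}
Let $\bA\in Y$ and $\dim V,\dim W\le n/16$. Then $\Lambda$ is irreducible, its
defining equations generate a prime ideal, and a polynomial without zeros on
$\Lambda$ is constant on $\Lambda$. In particular $Y$ is irreducible. If
$\bA\in Y^\circ$, then $\Lambda$ is smooth at $\bA$, with tangent space
$\cX^t\cap T_\bA Y$.
\end{lemma}
\begin{proof}
The space $\cX_0$ of traceless elements of $\cX$ has codimension at most $n^2/8+1$
in $\MM$, so the trace form has rank at least $n^2/2$ on it. Inside
$\bA+\cX_0^t$, the leaf is defined by $e=t(t+1)/2$ quadratic equations, with
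leading forms $\tr X_iX_j$. Every nontrivial combination of these forms has rank
at least $n^2/2$. Hence the locus where their differentials are dependent has
codimension at least $n^2/2-e\ge e+2$.

The leading forms therefore define a complete intersection which is regular in
codimension one. It is normal by Serre's criterion \cite[Chap.~18]{Eis}, and
connected since it is a cone, so its coordinate ring is a domain. As the leading
forms are a regular sequence, this domain is the graded ring associated with the
degree filtration of the ring defined by the equations of $\Lambda$. The latter
ring is thus a domain in which degrees add, and its units are constant. Taking
$V=0$ and $W=0$ gives the claim on $Y$.

If $\bA\in Y^\circ$, comparing ranks gives $\cN_\bA\cap(\cX^t)^\perp=0$, so the
intersection defining $\Lambda$ is transverse at $\bA$.
\end{proof}

\begin{lemma}\label{lem:split}
Let $V_1\supset\sum_{j=0}^tA_jV$ and $W_1\supset\sum_{j=0}^tWA_j$. There is a
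decomposition $\CC^n=E'\oplus E''$ with $V_1\subset E'$, $W_1E''=0$ and
$\dim E'\le\dim V_1+\dim W_1$. Let $\pi$ be the projection onto $E'$ along $E''$,
and let $F_j=\pi A_j|_{E'}$. Then $\bF\oplus\bD$ agrees with $\bA$ on $(V,W)$ for
every tuple $\bD$ on $E''$.
\end{lemma}
\begin{proof}
Let $E''$ be a complement of $V_1\cap\ker W_1$ in $\ker W_1$, and let $E'$ be a
complement of $E''$ containing $V_1$. For $v\in V$, both $v$ and $A_jv$ lie in
$E'$. For $w\in W$, both $w$ and $wA_j$ vanish on $E''$. The claim follows.
\end{proof}

\subsection{From algorithms to light polynomials}

The first lemma is a form of a standard consequence of \cite{BS}; compare
\cite{And}.

\begin{lemma}\label{lem:cubic}
Let a program of cost $s$ compute a rational function $Q$. The third derivative
$D^3Q$ has rank at most $6s$ at every point where the program does not divide by
zero, and border rank at most $6s$ wherever $Q$ is regular. In particular, if $Q$
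is a polynomial, its restriction to $Y$ is $6s$-light.
\end{lemma}
\begin{proof}
Each counted operation is a relation $w=uv$ between three values. The new value is
$w$ for a multiplication. For a division it is $u$, and $v$ is nonzero at the
point. Let $\mathcal H$ be the span of the $2s$ bilinear forms $Du\otimes Dv$ and
$Dv\otimes Du$ at the point. Differentiating the relations twice shows, by
induction, that the second derivative of every value lies in $\mathcal H$.
Differentiating three times shows that every third derivative is a sum of three
tensors, each lying in $(\text{linear forms})\otimes\mathcal H$ up to the order of
the arguments. Each of the three has rank at most $2s$. The second claim follows
by continuity, and trilinear parts are restrictions of $D^3Q$.
\end{proof}

\begin{lemma}\label{lem:borel}
If an invariant ideal of $\CC[Y]$ contains a nonzero $b$-light element, then it
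contains one which is an eigenvector of the upper triangular group.
\end{lemma}
\begin{proof}
For each affine map into $Y$, the trilinear part depends linearly on $Q$. Hence
the $b$-light elements of the ideal which are represented in degree at most $d$
form a closed invariant cone in a finite-dimensional representation of
$\GL_n(\CC)$. For large $d$ this cone defines a nonempty projective variety. A
connected solvable group acting on such a variety has a fixed point
\cite[Thm.~10.4]{Bor}.
\end{proof}

\begin{lemma}\label{lem:trees}
Let $Z\subset Z'$ be sets of inputs. Assume that $Z$ carries a probability measure
for which every polynomial either vanishes on $Z$ or is nonzero almost everywhere.
Suppose that a randomized tree of cost $s$, real or complex, accepts every point
of $Z$, and that every point of $Z$ is a limit of rejected points of $Z'$. Then
some polynomial $Q$ with $\cost(Q)\le3s+1$ vanishes on $Z$ but not identically on
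$Z'$.
\end{lemma}
\begin{proof}
Along a path followed by some input, the values are rational functions. Start with
$\Delta=1$. Replace $\Delta$ by $\Delta^2$ after a multiplication, and by
$\Delta^2v$ after a division by $v$. By induction, $\Delta$ and its product with
each value computed so far are polynomials, and $\Delta$ is nonzero at the inputs
which follow the path. To a test on a value $u$ we attach the polynomial
$\Delta u$, whose cost is at most $3s+1$.

Suppose that each of these polynomials which vanishes on $Z$ vanishes on $Z'$. For
a given tree, almost every $z\in Z$ is then such that the attached polynomials
vanishing at $z$ vanish on $Z'$. By Fubini's theorem, some $z\in Z$ has this
property for almost every tree. Let $z_j\to z$ be rejected points of $Z'$. In
almost every tree, $z_j$ follows the path of $z$ for all large $j$. By dominated
convergence, the acceptance probability of $z_j$ tends to that of $z$, which is a
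contradiction.
\end{proof}

A measure as in the lemma exists whenever $Z$ is a connected analytic submanifold,
or the image of an irreducible complex variety under a morphism.

\subsection{Three lemmas of linear algebra}

The first lemma, and the last step in the proof of the second, are known facts on
locally linearly dependent operators \cite{Lar,BrS}. We include the short proofs.

\begin{lemma}\label{lem:lld}
If every nontrivial combination of the linear maps $M_0,\dots,M_t$ has rank
greater than $t$, then $M_0u,\dots,M_tu$ are independent for a general $u$.
\end{lemma}
\begin{proof}
Choose $u$ for which $E=\spn(M_ju)_j$ has maximal dimension. Suppose that $Mu=0$
for a nontrivial combination $M$, so that $\dim E\le t$. For any $u'$ and small
$\varepsilon\ne0$, the span at $u+\varepsilon u'$ contains $Mu'$ and vectors close
to a basis of $E$. Maximality forces $Mu'\in E$. Thus $\rank M\le t$, a
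contradiction.
\end{proof}

\begin{lemma}\label{lem:greedy}
Let $n\gg r\ge1$, $\bA\in Y^\circ$ and $G\in\MM$. Let $\cV$ and $\cW$ be spaces of
columns and of rows, of codimension at most $n/8$. Then one of the following
holds.
\begin{enumerate}
\item[(a)] There are an $n\times r$ matrix $U$ with columns in $\cV$ and an
$r\times n$ matrix $S$ with rows in $\cW$, such that $SGU=I$ and $SA_jU=0$ for
$0\le j\le t$.
\item[(b)] Some $G-\sum_{j=0}^t\gamma_jA_j$ has rank at most $(2t+4)(r-1)$ as a
bilinear form on $\cW\times\cV$.
\end{enumerate}
\end{lemma}
\begin{proof}
Look for $w\in\cW$ and $u\in\cV$ with $wGu=1$ and $wA_ju=0$ for all $j$. If they
exist, replace $\cV$ by its subspace killed by $wG$ and the $wA_j$, replace $\cW$
by its subspace killing $Gu$ and the $A_ju$, and repeat. After $r$ successes we
have (a).

Otherwise we stop at subspaces $\cV'$ and $\cW'$, having lost at most
$(2t+4)(r-1)$ dimensions in total. View $G$ and the $A_j$ as maps from $\cV'$ to
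the dual of $\cW'$. Failure means that $Gu\in\spn(A_ju)_j$ for all $u\in\cV'$.
Nontrivial combinations of the $A_j$ still have rank greater than $2t+1$. By
Lemma~\ref{lem:lld}, there is $u_0$ for which the $A_ju_0$ are independent; write
$Gu_0=\sum\gamma_jA_ju_0$. By the same lemma applied modulo their span, the $2t+2$
vectors $A_ju_0$ and $A_ju$ are independent for a general $u$. Comparing
coefficients in $G(u_0+u)=Gu_0+Gu$ gives $Gu=\sum\gamma_jA_ju$. Thus
$G-\sum\gamma_jA_j$ vanishes on $\cW'\times\cV'$, and (b) holds.
\end{proof}

\begin{lemma}\label{lem:regular}
Let $G:Y\to\MM$ be a polynomial map and let $\rho\le n/4$. Suppose that for a
general $\bA$ there is $\gamma\in\CC^{t+1}$ with
$\rank(G(\bA)-\sum\gamma_jA_j)\le\rho$. Then there is exactly one such $\gamma$
for every $\bA\in Y^\circ$, and it is a regular function on $Y^\circ$.
\end{lemma}
\begin{proof}
Two solutions differ by a combination of rank at most $n/2$, so they are equal.
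The condition $\rank(cG(\bA)-\sum\gamma_jA_j)\le\rho$ defines a closed subset of
$Y^\circ\times\mathbb P^{t+1}$, on which $c\ne0$. Its projection to $Y^\circ$ is
proper and injective, with dense image, so it is bijective. Since $Y^\circ$ is
smooth and the characteristic is zero, it is an isomorphism by Zariski's main
theorem.
\end{proof}

It follows that when $Q$ has gradient rank at most $\rho\le n/4$, the tuple
$\bL=\bL(\bA)$ is unique and regular on all of $Y^\circ$. By continuity it
represents $dQ$ everywhere on $Y^\circ$. By uniqueness,
\begin{equation}\label{eq:equivariant}
  \bL(g\bA g^{-1})=g\,\bL(\bA)\,g^{-1}\qquad\text{whenever $g$ preserves $Q$.}
\end{equation}

\section{Lower bounds for invariant problems}\label{sec:main}

In this section we assume Theorems~\ref{thm:lowrank} and~\ref{thm:krylov}, and
deduce Theorems~\ref{thm:cert}, \ref{thm:poly} and~\ref{thm:unitary}.

\subsection{Certificates}

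\begin{proof}[Proof of Theorem~\ref{thm:cert}]
By Lemmas~\ref{lem:cubic} and~\ref{lem:borel}, the ideal of $Z$ in $\CC[Y]$
contains a nonzero eigenvector $Q_0$ of the upper triangular group which is
$b$-light for some $b<\bRk(m)$. It avoids $\langle m,m,m\rangle$ everywhere. Apply
Theorems~\ref{thm:lowrank} and~\ref{thm:krylov} to $Q_0$. At a general $\bA$ we
obtain Krylov spaces $V$ and $W$ of dimension $O(m)$, without breakdown, and $Q_0$
equals the nonzero constant $Q_0(\bA)$ on the corresponding leaf. This leaf does
not meet $Z$.
\end{proof}

Here is a simple example of the adversary arguments that the theorem supports.

\begin{corollary}
For $t\ge2$ and large $n$, a randomized complex tree which decides whether $t$
matrices have a common nonzero proper invariant subspace has cost
$\Omega(\bRk(n))$.
\end{corollary}
\begin{proof}
Take a fibre $Y$ containing a tuple which generates $\MM$ as an algebra. A general
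tuple of $Y$ then has no such subspace. Let $Z\subset Y$ consist of the tuples
with a zero direct summand of size $1$. It is the image of the product of
$\GL_n(\CC)$ with a fibre in size $n-1$, so Lemma~\ref{lem:trees} applies to
$Z\subset Y$. By Lemmas~\ref{lem:split} and~\ref{lem:padding}, every leaf with
$n\gg\dim V+\dim W$ meets $Z$. Theorem~\ref{thm:cert}, with $m$ a small constant
fraction of $n$, gives the bound.
\end{proof}

\subsection{Invariant polynomials and their multiples}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
We first note that $dP$ and the differentials of the components of $\tau$ are
independent at a general point of $\MM^t$. Otherwise $P$ would be constant on
every $Y^\circ$, hence on every fibre, so $P=p\circ\tau$ for some function $p$. By
Lemma~\ref{lem:padding}, $\tau$ is onto and is a submersion at some point of each
fibre. Thus $p$ would be an entire function with constructible graph, that is, a
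polynomial.

Fix an optimal program for $P$ and a nonzero multiple $Q$ of $P$. The fibre $Y$
through a general point is such that $P$ is not constant on $Y$, the program is
defined at a general point of $Y$, and $Q|_Y\ne0$. Let $m=\lfloor n/\kappa\rfloor$
for a large constant $\kappa$. We show that each of the inequalities
$6\cost(P)<\Rk(m)$ and $6\cost(Q)<\bRk(m)$ implies that $P|_Y$ has gradient rank
$O(m)$.

In the first case, $P$ avoids $\langle m,m,m\rangle$ at a general point by
Lemma~\ref{lem:cubic}, and Theorem~\ref{thm:lowrank} applies to $P$ itself.

In the second case, Lemma~\ref{lem:borel} gives a nonzero eigenvector
$Q_0\in P\,\CC[Y]$ which avoids $\langle m,m,m\rangle$. By
Theorems~\ref{thm:lowrank} and~\ref{thm:krylov}, a general $\bA\in Y$ lies on a
leaf $\Lambda$, with $V$ and $W$ of dimension $O(m)$, on which $Q_0$ is a nonzero
constant. Then $P$ has no zero on $\Lambda$, so it is constant on $\Lambda$ by
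Lemma~\ref{lem:irreducible}. Its gradient at $\bA$ therefore lies in
\[
  (\cX^t\cap T_\bA Y)^\perp=(\cX^\perp)^t+\cN_\bA ,
\]
and the matrices of $\cX^\perp$ have rank $O(m)$.

In both cases we may apply Theorem~\ref{thm:krylov} to $P$, with $\ell=0$. A
Krylov space with no starting vector is zero. Hence $\bL=0$ at a general point, and
$P$ is constant on $Y$, which is a contradiction. It remains to recall that
$\Rk(m)=\Omega(\Rk(n))$ and $\bRk(m)=\Omega(\bRk(n))$.
\end{proof}

\subsection{Unitarily invariant properties}

\begin{proof}[Proof of Theorem~\ref{thm:unitary}]
We use standard facts on cell decomposition and dimension of semialgebraic sets
\cite{BCR}. The Hermitian tuples form a real vector space whose complexification
is $\MM^t$. The boundary $\partial\cP$ is semialgebraic of positive codimension,
and is stable under the unitary group. This group is Zariski dense in the
connected group $\GL_n(\CC)$. Hence every irreducible component of the Zariski
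closure of $\partial\cP$ in $\MM^t$ is invariant.

Consider a component of codimension one, with irreducible equation $P$.
Conjugation multiplies $P$ by a character of $\GL_n(\CC)$ which is trivial on
scalars, so $P$ is invariant. Decompose $\partial\cP$ into finitely many connected
analytic cells, each inside or outside $\cP$. One of them, say $Z$, is Zariski
dense in the component. Each point of $Z$ is a limit of points with the opposite
answer. Exchanging acceptance and rejection if necessary, Lemma~\ref{lem:trees}
gives a nonzero multiple of $P$ of cost at most $3c\,\bRk(n)+1$. If $c$ is small
enough, Theorem~\ref{thm:poly} shows that $P$ is a polynomial in the short traces.

Thus $\partial\cP$ lies in the union of the preimage under $\tau$ of a proper
algebraic set and of a semialgebraic set of codimension at least two. Almost every
nonempty real fibre of $\tau$ therefore meets $\partial\cP$ in codimension at
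least two. Almost every such fibre is also a connected manifold, being isomorphic
to the set of orthonormal $t$-frames in $\RR^{n^2-1}$. Removing $\partial\cP$
leaves it connected, so what remains lies inside $\cP$ or outside $\cP$. The
exceptional fibres have a null union, since $\tau$ is a submersion almost
everywhere, and $\partial\cP$ is null as well.
\end{proof}

\section{Gradients: from low cost to low rank}\label{sec:lowrank}

We first show how a gradient of large rank produces a matrix multiplication
tensor. We then use this construction twice, to prove Theorems~\ref{thm:lowrank}
and~\ref{thm:iterate}.

\subsection{Affine subspaces tangent to an orbit}

Fix $\bA\in Y$, an index $i\in\{1,\dots,t\}$ and integers $r\le m$. A \emph{frame}
consists of matrices $U_1,U_2,U_3$ with $n$ rows and respectively $r,m,m$ columns,
and of matrices $S_1,S_2,S_3$ with $n$ columns and respectively $m,m,r$ rows, such
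that for all $j,k\in\{1,\dots,t\}$:
\begin{enumerate}
\item[(F1)] $S_1U_2=I$, and $S_aU_b=0$ for $(a,b)\ne(1,2)$;
\item[(F2)] $S_aA_jU_b=0$ for $a\ge b$, and $S_2A_jA_kU_1=0$;
\item[(F3)] $S_2A_iU_3=I$, and $S_2A_jU_3=0$ for $j\ne i$;
\item[(F4)] $S_3G_iU_1=I$.
\end{enumerate}
With $X_1,X_2,X_3$ of sizes $r\times m$, $m\times m$ and $m\times r$, we associate
to the frame the matrices
\[
  \xi=U_1X_1S_1+U_2X_2S_2+U_3X_3S_3 .
\]

\begin{lemma}\label{lem:frame}
Given a frame, suppose that $Q\in\CC[Y]$ is invariant under conjugation by all the
matrices $e^{\xi}$. Then $Q$ does not avoid $\langle r,m,m\rangle$ at $\bA$.
\end{lemma}
\begin{proof}
By (F1), $\xi^2=U_1X_1X_2S_2$ and $\xi^3=0$. We check that $\bA+[\xi,\bA]$ lies in
$Y$. The terms of the short traces which are linear in $\xi$ vanish by invariance.
The quadratic terms are
\[
  \tr([\xi,A_j][\xi,A_k])=2\tr(\xi A_j\xi A_k)-\tr\big(\xi^2(A_jA_k+A_kA_j)\big).
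\]
The first trace on the right is
$\sum_{a,b}\tr\big(X_a(S_aA_jU_b)X_b(S_bA_kU_a)\big)$, and every summand has a zero
factor by (F2). The second trace is zero by the last part of (F2).

Write $\delta=[\xi,\cdot\,]$. Conjugating by $e^{-\xi}$ gives
\[
  Q(\bA+\delta\bA)=Q\big(e^{-\delta}(1+\delta)\bA\big)
  =Q\big(\bA-\tfrac12\delta^2\bA+\tfrac13\delta^3\bA-\cdots\big).
\]
The last argument has no term of degree one in $\xi$. The part of degree three of
$Q(\bA+\delta\bA)$ is therefore $\frac13\langle\bG,\delta^3\bA\rangle$. Now
$\delta^3A_j=3\xi A_j\xi^2-3\xi^2A_j\xi$. By (F2), $\xi A_j\xi^2=0$ and
$\xi^2A_j\xi=U_1X_1X_2(S_2A_jU_3)X_3S_3$. With (F3) and (F4), we obtain
\[
  \tfrac13\langle\bG,\delta^3\bA\rangle=-\tr(G_iU_1X_1X_2X_3S_3)=-\tr(X_1X_2X_3).
  \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lowrank}}

\emph{Step 1: each $G_i$ is close in rank to a combination of the $A_j$.}
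Let $J_1$ be the set of the first $tm$ indices, $J_3$ the set of the last $m$, and
$J_2$ the set of the $(t+1)m$ indices preceding $J_3$. Stack the submatrices of
$A_1,\dots,A_t$ with rows in $J_3$ and columns in $J_1$. This square matrix is
invertible at some point of $Y$, by Lemma~\ref{lem:padding} applied to a tuple
supported on $J_1\cup J_3$. Hence it is invertible at a general point. Take such
an $\bA\in Y^\circ$, at which $Q$ avoids $\langle m,m,m\rangle$, and fix $i$.

Let $S_2$ consist of the coordinate rows indexed by $J_3$. There is $U_3$,
supported on the rows $J_1$, which satisfies (F3). By counting dimensions, there
is $U_2$ of rank $m$, supported on the rows $J_2$, with $S_2A_jU_2=0$ for all $j$.
Let $S_1$ be a left inverse of $U_2$ supported on the columns $J_2$. With $j$ and
$k$ ranging over $\{1,\dots,t\}$, define
\begin{align*}
  \cV&=\{u:\ u|_{J_2\cup J_3}=0,\ \ S_1A_ju=S_2A_ju=S_2A_jA_ku=0\},\\
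  \cW&=\{w:\ w|_{J_1}=0,\ \ wU_2=wA_jU_2=wA_jU_3=0\}.
\end{align*}
These spaces have codimension $O(m)$. Apply Lemma~\ref{lem:greedy} to $G_i$ with
$r=m$. In case (a), the matrices $U_1=U$ and $S_3=S$ complete a frame. By the
choice of the supports, all its $\xi$ are strictly upper triangular. An eigenvector
of the triangular group is fixed by the unipotent elements of that group, so this
contradicts Lemma~\ref{lem:frame}. Hence (b) holds. By Lemma~\ref{lem:regular} we
have on $Y^\circ$
\[
  G_i=\sum_{j=0}^t\gamma_{ij}A_j+L_i,\qquad\rank L_i=O(m),
\]
with regular functions $\gamma_{ij}$.

\emph{Step 2: the matrix $(\gamma_{ij})_{i,j\ge1}$ is symmetric.}
Let $\beta$ be its antisymmetric part. Since $\cN_\bA$ annihilates $T_\bA Y$, we
have the identity of differential forms on $Y^\circ$
\begin{equation}\label{eq:form}
  dQ=\sum_{i,j\ge1}\beta_{ij}\tr(A_j\,dA_i)+\langle\bL,d\bA\rangle .
\end{equation}
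Take a point near which the ranks of the $L_i$ are constant. Define $\cX$ from the
spaces $V$ and $W$ spanned by their columns and rows. Every derivative of $L_i$ at
this point is tangent to the matrices of constant rank, so it has the form
$L_iK+K'L_i$ and lies in $\cX^\perp$. Let $\mathcal T$ be the space of the tangent
vectors in $\cX^t$ which are killed by all the $d\beta_{ij}$. Evaluating the
exterior derivative of \eqref{eq:form} on $\bX,\bX'\in\mathcal T$ gives
\[
  \sum_{i,j}\beta_{ij}\tr(X_jX_i')=0 .
\]
If $\beta\ne0$, this alternating form has rank at least $2n^2$ on $\MM^t$, and its
isotropic subspaces have codimension at least $n^2$. But $\mathcal T$ has
codimension $O(nm)$. Thus $\beta=0$ at a general point, and $Q$ has gradient rank
$O(m)$.

\emph{Step 3: invariance.}
Let $\Xi=\sum_i[A_i,L_i]$, whose rank is at most some $\ell=O(m)$. For every
$\xi\in\MM$,
\begin{equation}\label{eq:moment}
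  dQ([\xi,\bA])=\langle\bL,[\xi,\bA]\rangle=\tr(\xi\,\Xi).
\end{equation}
Let $\nu\in\mathbb Z^n$ be such that conjugating $\bA$ by
$\mathrm{diag}(z_1,\dots,z_n)$ multiplies $Q(\bA)$ by $\prod_a z_a^{\nu_a}$. Taking
$\xi$ upper triangular in \eqref{eq:moment} shows that $\Xi$ is upper triangular
with diagonal $Q(\bA)\,\nu$. At a point where $Q(\bA)\neq0$, this shows that $\nu$
has at most $\ell$ nonzero entries. Since $Q$ is a highest weight vector in a
finite-dimensional representation, $\nu$ is monotone. Hence $\nu_a=0$ for
$\ell<a\le n-\ell$. For the group $\GL_{n-2\ell}(\CC)$ acting on these middle
coordinates, $Q$ is a highest weight vector of weight zero, so it is fixed. This
group and the unipotent upper triangular matrices generate a group which contains
$H_\ell$. \qed

\subsection{The rectangular case, and Krylov iterates}

Once $H_\ell$-invariance is known, the small matrices of the frame can be chosen
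first. The \emph{inner part} of a matrix is obtained by deleting its first $\ell$
rows and its last $\ell$ columns.

\begin{lemma}\label{lem:rect}
Let $1\le r\le m$ and $n\gg\ell+m$. Let $Q\in\CC[Y]$ be $H_\ell$-invariant, and
suppose that it avoids $\langle r,m,m\rangle$ at $\bA\in Y^\circ$. Then for each
$i$, the inner part of some $G_i-\sum_{j=0}^t\gamma_jA_j$ has rank at most
$(2t+4)(r-1)$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:greedy} to $\cV=\{u:\cC u=0\}$ and $\cW=\{w:w\cB=0\}$. Case
(b) is the claim, so assume (a) and put $U_1=U$, $S_3=S$. In this proof $j$ and $k$
range over $\{0,\dots,t\}$. Let $E=\cB+\sum_{j,k}\im(A_jA_kU_1)$.

Choose the $2m$ columns of $U_2$ and $U_3$ in the subspace of $\cV$ killed by all
the $S_3A_j$, so that the columns of all the $A_jU_2$ and $A_jU_3$ are independent
modulo $E$. This can be done one column at a time by Lemma~\ref{lem:lld}, since
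the restrictions and quotients involved lower the ranks by only $O(\ell+m)$.

We may now take $S_1$ and $S_2$ to vanish on $E$ and to have arbitrary values on
those independent columns. Prescribe $S_1U_2=I$, $S_2A_iU_3=I$, and zero for all
the other products with the $A_jU_2$ and $A_jU_3$. This is a frame, and its
matrices $\xi$ satisfy $\xi\cB=0$ and $\cC\xi=0$. Thus $e^\xi\in H_\ell$, which
contradicts Lemma~\ref{lem:frame}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iterate}]
Let $e_1,\dots,e_n$ be the coordinate columns, and put $f=x^k$ in case (i).
Specialize $v$ to a general constant vector and change the basis, at no cost. The
program, of cost $s$ say, then computes the $H_1$-invariant polynomial
$Q=e_n^{\mathsf T}f(\bA)e_1$.

Suppose that at some $\bA$ where the program is defined, and which lies in the set
$Y^\circ$ of its own fibre, there is $i$ such that every $G_i-\sum\gamma_jA_j$ has
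rank at least $q\ge3$. The inner parts then have rank at least $q-2$. Take
$m=\lfloor n/\kappa\rfloor$ and $r=\min(m,\lceil(q-2)/(2t+4)\rceil)$.
Lemmas~\ref{lem:rect} and~\ref{lem:cubic} give
$6s\ge\Rk(r,m,m)=\Omega(\Rk(q,n,n))$. It remains to find $q$.

(i) Take a general $A$, and pass to an eigenbasis, with distinct eigenvalues
$\lambda_1,\dots,\lambda_n$. Up to nonzero scalings of its rows and columns,
$G=\sum_{j<k}A^je_1e_n^{\mathsf T}A^{k-1-j}$ has entries
$\sum_{j<k}\lambda_a^j\lambda_b^{k-1-j}$. An off-diagonal block of size
$\lfloor n/2\rfloor$ is unaffected by subtracting $\gamma_0I+\gamma_1A$. Its rows
are the values, at general points $\lambda_b$, of polynomials which span a space
of dimension $q=\min(k,\lfloor n/2\rfloor)$. This block therefore has rank $q$.

(ii) Let $\mathcal S$ be the row space of the Hankel matrix, viewed as a space of
polynomials. It has dimension $h$ and contains $1$ and $f$. Each $p\in\mathcal S$
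can be written $p=p(0)+\sum_ix_ip_i$, with $p_i\in\mathcal S$ of lower degree.
Using a basis adapted to the degree, we can thus compute all the $p(\bA)v$ in $d$
rounds of $t$ products with at most $h$ columns. This proves the upper bound.

Let $\varpi$ be a linear projection of the free algebra onto $\mathcal S$, and
define $A_ip=\varpi(x_ip)$ on $\mathcal S$. By induction on the degree,
$p(\bA)1=p$ for $p\in\mathcal S$. Since $h\le n$, it follows that
$p\mapsto p(\bA)e_1$ is injective on $\mathcal S$ for a general $\bA\in\MM^t$.
Likewise $p\mapsto e_n^{\mathsf T}p(\bA)$ is injective on the column space of the
Hankel matrix. Hence
\[
  G_i=\sum_{u,w}f_{ux_iw}\;w(\bA)\,e_1e_n^{\mathsf T}\,u(\bA)
\]
has the same rank as $(f_{ux_iw})_{u,w}$. These $t$ matrices contain all the rows
of the Hankel matrix but one. So for some $i$, the rank $q$ of $G_i$ satisfies
$3\le(h-1)/t\le q\le h$. For $\gamma\ne0$, the rank of $G_i-\sum\gamma_jA_j$
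exceeds $n/2-h\ge q$.
\end{proof}

\section{Gradients: from low rank to Krylov spaces}\label{sec:krylov}

This section proves Theorem~\ref{thm:krylov}. Recall that $\bL$ is regular on
$Y^\circ$. We fix $\bA$ in the nonempty open subset of $Y^\circ$ where the ranks
of the $L_i$ and the dimensions of $V$, $W$, $V^+$ and $W^+$ are maximal. Let
$\Lambda$ be its leaf.

\subsection{Constancy on the leaf}

\begin{lemma}\label{lem:leaf}
The function $Q$ is constant on $\Lambda$, and $\bL$ is constant on
$\Lambda\cap Y^\circ$.
\end{lemma}
\begin{proof}
Near $\bA$, the spaces $\mathcal D=\cX^t\cap TY$, with $\cX$ defined at each point
from the value of $\bL$ there, form a holomorphic vector bundle, by the
transversality in Lemma~\ref{lem:irreducible}. As in Step~2 above, every
derivative of $L_i$ lies in $\cX^\perp$, and it has rank at most $2\rho$. Since
$\langle\bL,d\bA\rangle=dQ$ is closed, for $\bX\in\mathcal D$ and every tangent
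vector $\bX'$ we have
\[
  \langle\partial_\bX\bL,\bX'\rangle=\langle\partial_{\bX'}\bL,\bX\rangle=0 .
\]
Thus $\partial_\bX\bL$ lies in $\cN$, and its small rank forces it to be zero.
Also $\partial_\bX Q=\langle\bL,\bX\rangle=0$.

Choose holomorphic vector fields forming a basis of $\mathcal D$ near $\bA$. Their
flows preserve $Q$ and $\bL$. They therefore preserve $\cX$, and a trajectory
obtained by composing them from $\bA$ stays in $\bA+\cX^t$. These compositions
sweep out a submanifold of $\Lambda$ whose tangent space at $\bA$ is
$\mathcal D_\bA=T_\bA\Lambda$. It is a neighbourhood of $\bA$ in $\Lambda$, and it
is Zariski dense because $\Lambda$ is irreducible.
\end{proof}

From now on $\bL$ denotes the value at $\bA$. Apply Lemma~\ref{lem:split} with
$V_1=V^+$ and $W_1=W^+$, and keep its notation $E',E'',\pi,\bF$. Here
$\dim E'=O(\ell+\rho)$, $\cB\subset E'$ and $\cC E''=0$.

\subsection{Generation from the starting vectors}

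\begin{lemma}\label{lem:generated}
The space $V$ is a right Krylov space.
\end{lemma}
\begin{proof}
Let $V_0$ be maximal among the right Krylov spaces contained in $V$. By
maximality, $V\cap V_0^+=V_0$. Choose a linear map $\phi:E'\to E''$ with kernel
$V_0^+$. The rule
\[
  D_j\phi(v)=\phi(A_jv),\qquad v\in V,
\]
is well defined: if $\phi(v)=0$, then $v\in V_0$ and $A_jv\in V_0^+$. Extend the
$D_j$ to endomorphisms of $\phi(E')$. By Lemma~\ref{lem:padding}, extend them
further to $E''$ so that $\bA'=\bF\oplus\bD$ lies in $Y^\circ$. Then
$\bA'\in\Lambda$.

Let $\xi=\phi\pi$ and $g=I+\xi$. We have $\xi^2=0$, $\xi\cB=0$ and $\cC\xi=0$, so
$g\in H_\ell$. As $\bA'$ preserves $E''$, we get $g\bA'g^{-1}=\bA'+[\xi,\bA']$.
Each $[\xi,A_j']$ vanishes on $V$ by the definition of $D_j$. It is also killed by
$W$, since its image lies in $E''$. Thus both $\bA'$ and $g\bA'g^{-1}$ belong to
$\Lambda\cap Y^\circ$.

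Lemma~\ref{lem:leaf} and \eqref{eq:equivariant} now give $g\bL g^{-1}=\bL$. Hence
$\xi L_j=L_j\xi$, and this is zero because the rows of $L_j$ lie in $W$. So
$\phi(V)=0$, which means that $V=V_0$.
\end{proof}

\subsection{Absence of breakdown}

\begin{lemma}\label{lem:free}
We have $\dim V^+=\ell+t\dim V$.
\end{lemma}
\begin{proof}
The inequality $\le$ holds for any Krylov space. For the converse, choose $\bD$
with $\bA'=\bF\oplus\bD\in Y^\circ$. Then $\bA'\in\Lambda$, so the spaces attached
to $\bA'$ are again $V$ and $V^+$.

Let $X_1,\dots,X_t$ be arbitrary maps $E'\to E''$, extended by zero on $E''$. For
all $z\in\CC$, the block triangular tuple $\bA'+z\bX$ lies in $Y^\circ$. Let
$\tilde V\subset\tilde V^+$ be the spaces attached to $\bA'+\bX$. For $z\ne0$, the
matrix $g_z=I_{E'}\oplus zI_{E''}$ lies in $H_\ell$ and conjugates $\bA'+\bX$ into
$\bA'+z\bX$. By \eqref{eq:equivariant}, the spaces attached to the latter tuple
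are $g_z\tilde V$ and $g_z\tilde V^+$. Their images under $\pi$ do not depend on
$z$. Letting $z\to0$ and using the continuity of $\bL$ on $Y^\circ$, we find
$V\subset\pi\tilde V$ and $V^+\subset\pi\tilde V^+$.

The dimensions of $V$ and $V^+$ are maximal. Hence $\tilde V^+$ is the graph of a
linear map $\phi:V^+\to E''$, and $\tilde V$ is the graph of $\phi|_V$. Moreover
$\phi(\cB)=0$, because $\cB\subset\tilde V^+$. For $v\in V$, the vector
$(A_j'+X_j)(v+\phi v)$ lies in $\tilde V^+$, which gives
\[
  X_jv=\phi(A_jv)-D_j\phi(v).
\]
The right-hand side defines a linear map from $\mathrm{Hom}(V^+/\cB,E'')$ to
$\mathrm{Hom}(V,E'')^t$. Since $\bX$ was arbitrary, this map is onto. Therefore
$\dim V^+-\ell\ge t\dim V$.
\end{proof}

Transposition about the antidiagonal preserves $Y$ and $H_\ell$, and exchanges
$\cB$ with $\cC$. Applying Lemmas~\ref{lem:generated} and~\ref{lem:free} to the
transposed function gives the same statements for $W$. Together with
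Lemma~\ref{lem:leaf}, this proves Theorem~\ref{thm:krylov}. \qed

\section{Similarity classes of a single matrix}\label{sec:classes}

We now take $t=1$ and prove Theorem~\ref{thm:classes}. Let $Y$ be the fibre of
$M$, let $Y_0=\{A:\tr A=\tr A^2=0\}$, and let $N$ be nilpotent with Jordan blocks
of sizes $d_1,d_2,\dots$. Thus $\rank N^4=\sigma$ and $\rank N^j\ge k-j$. We use
two classical results.
\begin{itemize}
\item A nilpotent matrix $N'$ lies in the closure of the class of $N$ if
$\rank N'^j\le\rank N^j$ for all $j\ge1$ \cite{Ger}.
\item If a space $W$ of rows contains no left eigenvector of $F$, then there is
$\Phi$ with $W\Phi=0$ and $F+\Phi$ nilpotent. This is pole placement for a
controllable system \cite{Kai}.
\end{itemize}
Applying the second result modulo the generalized kernel of $F$, we may take
$\rank\Phi$ at most the number of nonzero eigenvalues of $F$, counted with
multiplicity.

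\subsection{Reducing to a nilpotent class}

\begin{lemma}\label{lem:cone}
Let $Q$ be as in Theorem~\ref{thm:classes}, and let $s=\cost(Q)$. Then some
nonzero $6(s+1)$-light element of $\CC[Y_0]$ vanishes on the class of $N$.
\end{lemma}
\begin{proof}
Let $\tilde Q$ have least degree $d$ among the polynomials equal to $Q$ on $Y$,
and let $Q_d$ be its leading form. If $Q_d$ vanished on $Y_0$, it would lie in the
ideal generated by $\tr A$ and $\tr A^2$ (Lemma~\ref{lem:irreducible}), and the
equations of $Y$ would allow us to lower $d$. So $Q_d|_{Y_0}\ne0$.

Conjugating each companion block of the Frobenius form by
$\mathrm{diag}(z,z^2,\dots)$ gives conjugates of $M$ of the form $zN+O(1)$ as
$z\to\infty$. The same is then true with any conjugate of $N$ in place of $N$.
Hence $Q_d$ vanishes on the class of $N$.

Consider an affine map into $Y_0$ with base point $A_*\ne0$. Since $Y_0$ spans the
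traceless matrices, there is $E\in Y_0$ with $\tr(EA_*)\ne0$. Define $\alpha$ and
$\beta$ by $n\alpha=\tr M$ and $n\alpha^2+2\beta=\tr M^2$. The birational map
\[
  \theta_z(A)=zA+\alpha I+\frac{\beta}{z\tr(EA)}\,E
\]
of $\MM$ costs one division, and sends a neighbourhood of $A_*$ in $Y_0$ into $Y$.
On this neighbourhood, $z^{-d}Q\circ\theta_z=z^{-d}\tilde Q\circ\theta_z$ tends
uniformly to $Q_d$. By Lemma~\ref{lem:cubic}, the trilinear part of $Q_d$ along
the affine map has border rank at most $6(s+1)$. The case $A_*=0$ follows by
moving the base point within the image of the affine map.
\end{proof}

\subsection{Nilpotent completion with small powers}

Let $B$ and $C$ be the $n\times\ell$ and $\ell\times n$ matrices formed by the
coordinate vectors which span $\cB$ and $\cC$.

\begin{lemma}\label{lem:complete}
Let $1\le r\le m$, $\ell=O(m)$ and $n\gg m$. Assume that the columns of
$B,AB,A^2B$ are independent, and that so are the rows of $C,CA,CA^2$. Let $V$ and
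$W$ be Krylov spaces of $A$ without breakdown, of dimension $O(r)$ modulo
$\cB+A\cB$ and modulo $\cC+\cC A$ respectively. Then some nilpotent matrix $N'$
agrees with $A$ on $(V,W)$ and satisfies $\rank N'=O(m)$ and $\rank N'^5=O(r)$.
\end{lemma}
\begin{proof}
We first match $A$ on $\cB+A\cB$ and $\cC+\cC A$. Write $\CC^n$ as the direct sum
of $(\CC^\ell)^5$, of $(\CC^\ell)^3$ and of a remainder. Let $J$ be the forward
block shift on each of the first two summands, and zero on the remainder. Let
$\hat B$ be the inclusion of the first block of the first summand. Let $\hat C$ be
$(CB,CAB,\dots,CA^4B)$ on the first summand, $(0,0,I)$ on the second, and zero on
the remainder. For $0\le i,j\le2$, the columns of the $J^j\hat B$ are independent,
the rows of the $\hat CJ^i$ are independent, and $\hat CJ^{i+j}\hat B=CA^{i+j}B$.

If $K,\hat K$ are injective, $R,\hat R$ are surjective and $RK=\hat R\hat K$, then
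some $g\in\GL_n(\CC)$ satisfies $g\hat K=K$ and $Rg=\hat R$. To see this, define
$g$ on $\im\hat K$, extend it so that it maps $\ker\hat R$ onto $\ker R$, and then
extend it to a complement by lifting $\hat R$ through $R$. We thus obtain $g$ with
$gJ^j\hat B=A^jB$ and $CA^jg=\hat CJ^j$ for $j\le2$. The matrix $N_0=gJg^{-1}$
agrees with $A$ on $(\cB+A\cB,\ \cC+\cC A)$, has rank $O(m)$, and satisfies
$N_0^5=0$.

Next we match $A$ on $(V,W)$. Let $\pi_V$ be a projector onto $V$, let $\pi_W$ be a
projector with kernel $\ker W$, and put
\[
  \hat A=N_0+(A-N_0)\pi_V+\pi_W(A-N_0)(I-\pi_V).
\]
This matrix agrees with $A$ on $(V,W)$ and differs from $N_0$ by a matrix of rank
$O(r)$. Hence $\rank\hat A=O(m)$ and $\rank\hat A^5=O(r)$. In
Lemma~\ref{lem:split}, let $V_1$ be spanned by $V$ and the columns of $\hat A$,
and $W_1$ by $W$ and its rows. We obtain $\hat A=F\oplus0$ on $E'\oplus E''$, with
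$\dim E'=O(m)$.

Finally we remove the $O(r)$ nonzero eigenvalues of $F$. The space $V$ contains no
eigenvector of $A$. Indeed, if $v_j$ is the last vector of the Krylov basis which
occurs in $v\in V$, then $v\in\cB+\spn(Av_1,\dots,Av_{j-1})$, whereas $Av$ is not
in this space because there is no breakdown. Likewise $W$ contains no left
eigenvector. Since $\hat A$ agrees with $A$ on $(V,W)$, the same holds for $F$.
Pole placement and its transpose give endomorphisms $\Phi$ and $\Psi$ of $E'$, of
rank $O(r)$, such that $W\Phi=0$, $\Psi V=0$, and $F+\Phi$ and $F+\Psi$ are
nilpotent. Choose a copy of $E'$ inside $E''$ and set
\[
  N'=\begin{bmatrix}F&\Phi\\-\Psi&F+\Phi+\Psi\end{bmatrix}\oplus0 .
\]
This is the observer-based compensator of control theory \cite{Kai}. In the
coordinates $(x,x-y)$ on $E'\oplus E'$, it is block triangular with diagonal
blocks $F+\Phi$ and $F+\Psi$, so it is nilpotent. It agrees with $\hat A$ on
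$(V,W)$, and has rank $O(m)$. It differs from $F\oplus F\oplus0$ by a matrix of
rank $O(r)$, so $\rank N'^5=O(r)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:classes}}

Let $m=\lfloor\sigma/\kappa\rfloor$ and $r=\lfloor(k-4)/\kappa\rfloor$, where
$\kappa$ is a large constant and $k_0$ is large compared with $\kappa$. Then
$1\le r\le m$ and $n\gg m$. It suffices to prove that
$6(\cost(Q)+1)\ge\bRk(r,m,m)$. Assume the contrary.

By Lemmas~\ref{lem:cone} and~\ref{lem:borel}, a nonzero eigenvector
$Q_0\in\CC[Y_0]$ of the triangular group vanishes on the class of $N$, and avoids
both $\langle r,m,m\rangle$ and $\langle m,m,m\rangle$.
Theorems~\ref{thm:lowrank} and~\ref{thm:krylov} apply to it, with $\ell=O(m)$.
Take a general $A\in Y_0$, with its matrix $L$ and its Krylov spaces $V$ and $W$.
Then $Q_0(A)\ne0$. The independence assumptions of Lemma~\ref{lem:complete} hold
too, since they are open conditions and hold at some point of $Y_0$ by
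Lemma~\ref{lem:padding}.

Lemma~\ref{lem:rect} provides a matrix $G-\gamma_0I-\gamma_1A$ whose inner part
has rank at most $6r$. It differs from $L$ by a combination of $I$ and $A$ of rank
$O(m)$, so it equals $L$. We can therefore write
\[
  L=BK+K'C+L',\qquad\rank L'\le6r .
\]
Let $wB=wAB=0$ and $Cu=0$. The matrix $\xi=uw$ is in the Lie algebra of $H_\ell$,
so \eqref{eq:moment} gives $w[A,L]u=0$. Expanding, we obtain
\[
  wK'CAu=w[A,L']u .
\]
The rows of $C$ and $CA$ are independent, so $CAu$ ranges over all of $\CC^\ell$.
It follows that $\im K'$, and hence $V=\im L$, is contained in
$\cB+A\cB+\im L'+A\im L'$. Thus $V$ has dimension at most $12r$ modulo
$\cB+A\cB$. The same argument applies to $W$.

Let $N'$ be given by Lemma~\ref{lem:complete}. It is nilpotent, so it lies in
$Y_0$, and $Q_0(N')=Q_0(A)\ne0$ by Theorem~\ref{thm:krylov}. On the other hand, if
$\kappa$ is large enough, then $\rank N'\le\sigma$ and $\rank N'^5\le k-5$. For
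$j\le4$ this gives $\rank N'^j\le\rank N^4\le\rank N^j$. The ranks of the powers
of a nilpotent matrix decrease strictly until they reach zero, so for $j\ge5$ we
have $\rank N'^j\le\max(k-j,0)\le\rank N^j$. Hence $N'$ is in the closure of the
class of $N$, and $Q_0(N')=0$. This contradiction proves the theorem. \qed

\begin{corollary}\label{cor:identity}
Let $p\in\CC[x]$ have degree $k$, with $k_0\le k\le n$ and $k_0$ a large enough
constant. A randomized complex tree which decides whether $p(A)=0$ has cost
$\Omega(\bRk(k,n,n))$.
\end{corollary}
\begin{proof}
Let $M$ be the direct sum of $\lfloor n/k\rfloor$ companion matrices of $p$ and of
the companion matrix of a divisor of $p$ of degree $n\bmod k$. Then $p(M)=0$ and
$\sigma\ge\lfloor n/k\rfloor(k-4)\ge n/4$. The fibre $Y$ of $M$ contains companion
matrices with an arbitrary constant coefficient, so $p(A)\ne0$ for a general
$A\in Y$. Apply Lemma~\ref{lem:trees} to the class of $M$ inside $Y$, and then
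Theorem~\ref{thm:classes}.
\end{proof}

\end{document}
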